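# The Price of a Robust Interpretation of Nested Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

Every Robust Optimization (RO) problem with uncoupled uncertainty sets is a Distributionally Robust Stochastic Program (DRSP). The converse holds when the DRSP is defined by lower bounds on the probabilities of nested sets. We determine how far this converse extends when upper bounds are allowed and any two confidence sets are nested or disjoint. We measure the best factor within which a single uncoupled RO model approximates the DRSP over all nonnegative costs. For every nesting depth $d$ we find the worst-case factor exactly. It is asymptotic to $d/2$ with upper bounds alone, and to $2d^2/\pi^2$ with two-sided bounds. With $k$ confidence sets, the corresponding factors are $\Theta(\log k)$ and $\Theta(\log^2 k/\log\log k)$. The lower bounds hold even for convex confidence sets and convex piecewise linear costs in the plane.

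*Key words:* robust optimization, distributionally robust stochastic program, confidence sets, coverage function, branching process

*MSC subject classification:* 90C17, 90C15, 60J80

## 1. Introduction

Robust Optimization (RO) evaluates a decision by its worst cost over prescribed sets. When several uncertain parameters lie in one space and vary independently, a decision with cost function $g$ is assigned the value

$$R(g)=\sum_{T}c_T\sup_{\mathbf x\in T}g(\mathbf x), \tag{1}$$

where $T$ ranges over finitely many nonempty uncertainty sets and $c_T>0$. We call (1) an *RO model*. Rescaling the weights changes no decision, so we do not normalize them.

A Distributionally Robust Stochastic Program (DRSP) starts instead from a set $\mathcal D$ of distributions, and assigns the value

$$D(g)=\sup_{\mu\in\mathcal D}\int g\,d\mu. \tag{2}$$

Xu, Caramanis and Mannor [14, Theorem 2.1] showed that every normalized model (1) has the form (2). They also proposed using the equivalence in reverse, to solve a DRSP through an RO model. Their Corollary 5.2 does so for constraints $\mu(Z_i)\ge p_i$ on a chain $Z_1\subseteq\cdots\subseteq Z_n$.

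This paper asks how far the reverse direction can be taken. We consider

$$\mathcal D=\{\mu:\ p_Z\le\mu(Z)\le q_Z\ \text{ for all } Z\in\mathcal F\}, \tag{3}$$

where any two members of the finite family $\mathcal F$ are nested or disjoint. Probability constraints of this kind are a basic component of the ambiguity sets of Wiesemann, Kuhn and Sim [13]. The *distortion* $\kappa(\mathcal D)$ is the infimum of those $\kappa$ for which some RO model satisfies

$$R(g)\le D(g)\le\kappa R(g)\qquad\text{for all bounded Borel } g\ge0. \tag{4}$$

As in [14], the model may depend on $\mathcal D$ but not on the cost. Its uncertainty sets may have any shape and number. We show that the worst-case distortion is as follows.

| Bounds imposed | Nesting depth $d$ | $k$ confidence sets |
|---|---|---|
| lower only | $1$ | $1$ |
| upper only | $1/\gamma_d\sim d/2$ | $\Theta(\log k)$ |
| two-sided | $K_d\sim 2d^2/\pi^2$ | $\Theta(\log^2k/\log\log k)$ |

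The first row is an immediate extension of [14]. In the other rows, $\gamma_d$ is the probability that a critical Poisson branching process survives $d$ generations, and $1/K_d$ is the value of an explicit concave program.

**Relationship to Approximation by Coverage Functions.** On indicator costs, (1) is a coverage function or, after normalization, the plausibility function of a random set. Two-sided bounds on a single chain have an exact representation of this kind (Destercke et al. [3]), so any loss must come from branching. Montes et al. [12] compute random-set approximations of general ambiguity sets by linear programming.

The closest earlier result is due to Devanur et al. [4]; see also Dobzinski et al. [5]. It states that coverage functions approximate budget-additive functions within a factor $e/(e-1)$, and that this is tight. This is our problem at depth one with upper bounds. Our random construction starts from theirs, and so does the idea of testing with both critical and oversized sets. For arbitrary depth, the best bounds we know of are that constant from below and $O(\sqrt k\log k)$ from above, the latter being valid for all monotone submodular functions (Goemans et al. [8], and [4]).

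Two effects appear beyond depth one. Losses accumulate along the tree, as in a critical branching process. In addition, mass forced by lower bounds at different levels must be represented by essentially different uncertainty sets, and these compete for the same upper bounds.

Section 2 reduces the problem to flows on a tree. Section 3 treats a given depth, and Section 4 a given number of sets. Section 5 covers convex costs and gives a consequence for laminar matroids.

**Notation:** The members of $\mathcal F$ are distinct nonempty Borel subsets of $\mathbb R^m$. The largest is $\Omega$, with $p_\Omega=q_\Omega=1$, and costs and uncertainty sets live on $\Omega$. We assume $p_Z\ge0$ and $\mathcal D\ne\emptyset$. "Upper bounds only" means $p_Z=0$ for $Z\neq\Omega$.

Inclusion makes $\mathcal F$ a rooted tree. We assume that each non-leaf is the union of its children. This can be arranged by adding remainders with bounds $[0,1]$, which preserves the depth and at most doubles $k=|\mathcal F|$. The leaves are called *cells*. The *height* of a node is its greatest distance to a cell below it, and the *depth* is the height of $\Omega$. A *coverage function* on sets $S$ of cells has the form
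$$\rho(S)=\sum_Tc_T\mathbf 1(T\cap S\ne\emptyset),$$
where $T$ ranges over sets of cells and $c_T\ge 0$.

## 2. Network interpretation for nested ambiguity sets

In this section we turn lower bounds into supplies and upper bounds into capacities. Working upward from the cells, define

$$P_Z=\max\Big\{p_Z,\sum_{C}P_C\Big\},\qquad s_Z=P_Z-\sum_CP_C,\qquad u_Z=q_Z-P_Z,$$

where the sums are over the children of $Z$. Every $\mu\in\mathcal D$ satisfies $\mu(Z)\ge P_Z$. Hence $s_Z,u_Z\ge0$ and $\sum_Zs_Z=1$.

A *flow* draws at most $s_Z$ from each node $Z$ and sends it down the tree, with at most $u_C$ on the arc entering $C$. Let $r(S)$ be the maximum flow into a set $S$ of cells.

**Theorem 2.1** *The distortion $\kappa(\mathcal D)$ is the infimum of those $\kappa$ for which some coverage function satisfies $\rho\le r\le\kappa\rho$.*

PROOF. If $\mu\in\mathcal D$, putting $\mu(Z)-P_Z$ on the arc entering $Z$ gives a flow of value one that delivers $\mu(e)$ to each cell $e$. Conversely, a distribution whose cell masses come from a flow of value one satisfies (3).

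Fix $g\ge0$ and let $S_t=\{e:\sup_eg>t\}$. We claim that

$$D(g)=\int_0^\infty r(S_t)\,dt. \tag{5}$$

The left side is at most the right, because each $\mu\in\mathcal D$ gives mass at most $r(S_t)$ to the cells in $S_t$.

For the reverse inequality we use the greedy argument for flows (Megiddo [11]). Connect the cells to a sink one at a time, in decreasing order of $\sup_eg$, and augment to a maximum flow after each step. An augmenting path stops on reaching the sink, so it never reduces the delivery to a cell. The final flow has value one and delivers $r(S_t)$ to every $S_t$. Placing each cell's mass at a near-maximizer of $g$ proves (5).

A coverage function $\rho$ defines an RO model whose uncertainty sets are unions of cells, and this model has $R(g)=\int_0^\infty\rho(S_t)\,dt$. Thus $\rho\le r\le\kappa\rho$ implies (4). Conversely, on indicators of unions of cells, $D$ equals $r$ and every RO model is a coverage function. □

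If all $q_Z=1$, no capacity restricts the flow. Then $r(S)=\sum_Zs_Z\mathbf 1(Z\text{ meets }S)$, and the distortion is one.

**Remark 2.1** Consider a tree network in which every non-leaf has at least two children and all supply can be routed. Scale the total supply to one, let $p_Z$ be the supply in the subtree of $Z$, and put $q_Z=p_Z+u_Z$ for $Z\ne\Omega$. This gives an ambiguity set with that network. We may therefore describe examples by their networks.

**Remark 2.2** Distortion also measures the quality of decisions. Under (4), a minimizer of $R$ is within a factor $\kappa$ of optimal for $D$.

Conversely, fix an RO model and $0<t<\kappa(\mathcal D)$. There are costs with $D(g_1)R(g_2)>tD(g_2)R(g_1)$, since otherwise a multiple of $R$ would satisfy (4) with $\kappa=t$. After rescaling $g_2$, we have $R(g_1)<R(g_2)$ and $D(g_1)>tD(g_2)$. So the model loses a factor $t$ on a problem with two decisions.

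## 3. Distortion at a given depth

For $w,z\ge0$ let $\Phi(w,z)=w(1-e^{-z/w})$, with $\Phi(0,z)=0$. Define

$$\Psi(w_0)=w_0,\qquad\Psi(w_0,\dots,w_i)=\Phi\big(w_i,\Psi(w_0,\dots,w_{i-1})\big).$$

The function $\Phi$ is the perspective of $1-e^{-z}$. Hence $\Phi$ and $\Psi$ are continuous, nondecreasing, concave and positively homogeneous, and therefore superadditive. Also $\Phi(w,z)\le\min(w,z)$.

Call an array $(w_{ij})_{0\le i<j\le d}$ *admissible* if $w_{ij}\ge0$ and $\sum_{j>i}w_{ij}\le1$ for each $i$. The entry $w_{ij}$ will be the share of each capacity at height $i$ that is reserved for supply from height $j$. Define

$$\frac1{K_d}=\max_{w\text{ admissible}}\ \min_{1\le j\le d}\Psi(w_{0j},\dots,w_{j-1,j},1). \tag{6}$$

Let $\gamma_0=1$ and $\gamma_d=1-e^{-\gamma_{d-1}}$, so that $\gamma_d=\Psi(1,\dots,1)$ with $d+1$ arguments.

**Theorem 3.1** *Let $d\ge1$. The supremum of $\kappa(\mathcal D)$ over ambiguity sets (3) of depth at most $d$ is $K_d$. Over those with upper bounds only, it is $1/\gamma_d$. As $d\to\infty$,*

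$$K_d=\frac{2d^2}{\pi^2}+O(d\log d),\qquad\frac1{\gamma_d}=\frac d2+O(\log d).$$

For example, $K_1=1/\gamma_1=e/(e-1)$, whereas $K_2\approx2.85$ and $1/\gamma_2\approx2.13$. The next three subsections prove the theorem.

### 3.1 Constructing the RO model

Both this section and the next use the following random tree. Take a node $Z$, an amount $M>0$, and limits $\bar u_C\ge0$ for the nodes $C$ below $Z$. Set
$$M_Z=M,\qquad M_C=\min\{M_{\mathrm{parent}(C)},\bar u_C\}.$$
Keep $Z$, and keep each child $C$ of a kept node independently with probability $M_C/M_{\mathrm{parent}(C)}$. We call the result a *thinned tree*. It contains $C$ with probability $M_C/M$.

Let $w$ attain (6). For each node $Z$ with $s_Z>0$, of height $j$ say, let $\mathcal T_Z$ be the thinned tree with amount $s_Z$ and limits $w_{ij}u_C$, where $i$ is the height of $C$. Define the coverage function

$$\rho(S)=\sum_Zs_Z\Pr(\mathcal T_Z\text{ meets }S).$$

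Whenever $\mathcal T_Z$ meets $S$, send $s_Z$ to $S$ along one of its paths, and then take expectations. The ancestors of a node $C$ of height $i$ have distinct heights, so the load entering $C$ is at most $\sum_{j>i}w_{ij}u_C\le u_C$. Hence $\rho\le r$.

For the other inequality, decompose a maximum flow into $S$ according to origin. Fix an origin $Z$ of height $j\ge1$, and let $x_C$ be the amount of its flow passing through $C$. Put $z_i=\Psi(w_{0j},\dots,w_{ij})$. This sequence is nonincreasing, and $z_i\le w_{ij}$. Let $\theta_C$ be the probability that $\mathcal T_Z$ meets $S$ within $C$, given that $C$ is kept.

We show by induction that, for $C\subseteq Z$ of height $i\ge1$ with $M_C>0$,

$$1-\theta_C\le\exp(-z_{i-1}x_C/M_C). \tag{7}$$

The left side is the product of $1-M_E\theta_E/M_C$ over the children $E$ of $C$. If $E$ has height $h$, then $z_h\ge z_{i-1}$. So it suffices to bound its factor by $\exp(-z_hx_E/M_C)$. We may assume $z_hx_E>0$. Then $M_E>0$, and $\theta_E=1$ if $E$ is a cell. There are two cases.

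- Suppose $M_E=M_C$. The factor is zero if $E$ is a cell. Otherwise it is at most $\exp(-z_{h-1}x_E/M_C)$ by induction, and $z_{h-1}\ge z_h$.
- Suppose $M_E=w_{hj}u_E$, so that $M_E\ge w_{hj}x_E$. Then $M_E\theta_E\ge z_hx_E$, which suffices. This is immediate for a cell. Otherwise induction gives $M_E\theta_E\ge\Phi(M_E,z_{h-1}x_E)\ge x_E\Phi(w_{hj},z_{h-1})$.

This proves (7). Since $s_Z\ge x_Z$, we obtain

$$s_Z\theta_Z\ge\Phi(s_Z,z_{j-1}x_Z)\ge x_Z\Phi(1,z_{j-1})\ge x_Z/K_d.$$

Supply located at a cell incurs no loss. Summing over origins gives $\rho\ge r/K_d$.

With upper bounds only, the root is the sole origin and can be given all the capacity. The same argument then yields $\rho\ge\gamma_dr$.

### 3.2 A matching example

Fix an integer $L\ge16d^2$ and put $\delta=2d/\sqrt L\le1/2$. Take a tree with levels $0,\dots,d$, rooted at level $d$, in which each node of positive level has $L^5$ children. Capacities and supplies depend only on the level:

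$$u_i=L^{3i}\quad(0\le i<d),\qquad s_j=L^{3j-2}\quad(1\le j\le d).$$

There is no other supply. The total supply $W_j$ at level $j$ satisfies $W_{j+1}=W_j/L^2$.

In this section each node $Z$ of level zero is a cell, and we put $B(Z)=\{Z\}$. In Section 4 it will be the root of a further tree without supplies, and $B(Z)$ will be a random set of its cells that can absorb a unit flow entering $Z$. Lemmas 3.1 and 3.2 apply to both cases. All supply can be routed, by splitting equally at each positive level.

We test coverage functions on random sets, defined recursively. For $Z$ at level $i\ge1$ and $a>0$, draw a Poisson number of children of $Z$, with mean $a/u_{i-1}$, uniformly and with replacement. Let $X(Z,a)$ be the union of independent copies of $B(C)$, one for each draw $C$. For $i<d$, put $B(Z)=X(Z,u_i)$. Finally, let $X_j(a)$ be the union of independent sets $X(Z,a)$ over all $Z$ at level $j$.

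**Lemma 3.1** *For $1\le j\le d$, and for $Z$ at level $1\le i<d$,*

$$\mathbb E\,r(X_j(s_j))\ge(1-\delta)W_j,\qquad\mathbb E\,r(X_j(Ls_j))\le(1+\delta)W_j,\qquad\mathbb E\,r(X(Z,Lu_i))\le(1+\delta)u_i.$$

PROOF. Each batch of draws used in $X_j(s_j)$ has mean $\lambda=L$ at the top and $\lambda=L^3$ below. From each batch, discard all draws after the first $\lambda$, and all draws that coincide with another in the batch. Discard their descendants too. The expected number retained from a batch is at least
$$\lambda-\sqrt\lambda-\lambda^2/L^5\ge\lambda(1-2/\sqrt L).$$
Sending one unit from level $j$ to every retained node of level zero respects all supplies and capacities. The expected value of this flow is at least $(1-2/\sqrt L)^jW_j\ge(1-\delta)W_j$.

For the other bounds, note that only nodes meeting a set can supply it. On average $X(Z,a)$ meets at most $a/u_l$ nodes at a lower level $l\ge1$. Their expected supply is at most $as_l/u_l=a/L^2$.

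Thus each level other than $j$ contributes at most $W_j/L$ to $\mathbb E\,r(X_j(Ls_j))$, and level $j$ contributes at most $W_j$. Likewise each level within $Z$ contributes at most $u_i/L$ to $\mathbb E\,r(X(Z,Lu_i))$, and at most $u_i$ enters from outside. Finally, $d/L\le\delta$. □

Now let $\rho$ be any coverage function, with weights $c_T$, such that $\rho\le r\le\kappa\rho$. Write $\operatorname{av}_i$ for the average over nodes $Z$ at level $i$. For each set $T$ of cells, define

$$z_i(T)=\frac{\operatorname{av}_i\Pr(B(Z)\text{ meets }T)}{u_i},\qquad t_j(T)=W_jz_{j-1}(T),$$

$$\beta_j(T)=\frac{1-e^{-t_j(T)}}{W_j},\qquad\sigma_j(T)=\frac{1-e^{-Lt_j(T)}}{W_j}.$$

A union bound gives $z_i\le z_{i-1}$. By Poisson thinning, $W_j\beta_j$ and $W_j\sigma_j$ are the probabilities that $X_j(s_j)$ and $X_j(Ls_j)$ meet $T$. Hence Lemma 3.1 and $u_0=1$ give

$$\sum_Tc_T\beta_j\ge\frac{1-\delta}\kappa,\qquad\sum_Tc_T\sigma_j\le1+\delta,\qquad\sum_Tc_Tz_0\le1. \tag{8}$$

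Say that $T$ has *type* $j$ if $1/L\le t_j(T)<L$. The next lemma shows that an uncertainty set is useful to at most one level of supply.

**Lemma 3.2** *Each $T$ has at most one type, and for every $j$,*

$$\frac{1-\delta}{\kappa}\le\sum_{T\text{ of type }j}c_T\beta_j(T)+\frac5L. \tag{9}$$

PROOF. The first claim follows from $t_{j+1}\le t_j/L^2$. For the second, the inequality $1-e^{-x}\ge x/(1+x)$ gives

$$\frac{t}{1-e^{-Lt}}\le\frac1L+t\qquad(t>0). \tag{10}$$

So $\beta_j\le2\sigma_j/L$ when $t_j<1/L$. When $t_j\ge L$, we have $\beta_j\le1/W_j\le z_0/L$. By (8), these two classes contribute at most $4/L$ and $1/L$ to $\sum_Tc_T\beta_j$. □

It remains to account for the capacity that each type uses. We first note that

$$\Phi(1-e^{-Lt},t)\ge(1-L^{-1/2})(1-e^{-t})\qquad(t\ge0). \tag{11}$$

Indeed, put $a=1-e^{-Lt}$. If $t\ge L^{-1/2}$, then $a\ge1-L^{-1/2}$ and $\Phi(a,t)\ge a(1-e^{-t})$. If $0<t<L^{-1/2}$, then $t/a\le2L^{-1/2}$ by (10), and $\Phi(a,t)\ge t(1-t/(2a))$.

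Put $\alpha_0=z_0$, and for $1\le i<d$ put
$$\alpha_i(T)=\frac{\operatorname{av}_i\Pr(X(Z,Lu_i)\text{ meets }T)}{u_i}.$$
By Lemma 3.1 and (8), $\sum_Tc_T\alpha_i\le1+\delta$ for every $i$.

For $Z$ at level $i\ge1$, let $y_Z$ be the average of $\Pr(B(C)\text{ meets }T)/u_{i-1}$ over its children. Then $X(Z,a)$ meets $T$ with probability $1-e^{-ay_Z}$, and $\operatorname{av}_iy_Z=z_{i-1}$. Apply (11) with $t=u_iy_Z$, divide by $u_i$, and use Jensen's inequality. This gives

$$(1-L^{-1/2})z_i\le\Phi(\alpha_i,z_{i-1}).$$

Taking $t=t_j$ in (11) similarly gives $(1-L^{-1/2})\beta_j\le\Phi(\sigma_j,z_{j-1})$. By monotonicity and homogeneity,

$$(1-\delta)\beta_j\le\Psi(\alpha_0,\dots,\alpha_{j-1},\sigma_j). \tag{12}$$

Since the types are disjoint, the array
$$w_{ij}=\frac1{1+\delta}\sum_{T\text{ of type }j}c_T\alpha_i(T)$$
is admissible. Sum (12) over the sets of type $j$, and use superadditivity, (8) and (9). We get

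$$\frac{1-\delta}\kappa\le\frac{1+\delta}{1-\delta}\,\Psi(w_{0j},\dots,w_{j-1,j},1)+\frac5L.$$

For some $j$, the value of $\Psi$ here is at most $1/K_d$. Letting $L\to\infty$ shows that the supremum of the distortion is at least $K_d$.

For upper bounds only, delete all supply below the root. The bounds on $\alpha_i$, and (8) and (12) for $j=d$, remain valid. Summing (12) over all $T$ gives $(1-\delta)^2/\kappa\le(1+\delta)\gamma_d$. Again let $L\to\infty$.

### 3.3 Evaluating the constants

For $w,z>0$ we have

$$\frac1{\Phi(w,z)}=\frac1z+\frac{\xi(z/w)}w,\qquad\text{where }\ \xi(t)=\frac1{1-e^{-t}}-\frac1t.$$

Here $\xi\le1$. Also $1/2\le\xi(t)\le1/2+t/12$, because $0\le\coth x-1/x\le x/3$. For positive arguments it follows that

$$\frac12\sum_{i<j}\frac1{w_i}\ \le\ \frac1{\Psi(w_0,\dots,w_{j-1})}\ \le\ \frac12\sum_{i<j}\frac1{w_i}+\frac{1+\ln j}{w_0}, \tag{13}$$

where the right inequality assumes $w_0\le\dots\le w_{j-1}$. To obtain it, note that the left inequality then gives $\Psi(w_0,\dots,w_{i-1})/w_i\le2/i$. So the value of $\xi$ at step $i$ is at most $1/2+1/(6i)$. Taking all $w_i=1$ proves the estimate for $\gamma_d$.

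For $K_d$ we use the sine vector of the discrete Wirtinger inequality (Fan et al. [7]). Put

$$\varphi=\frac\pi{2d+1},\qquad a_j=\sin(j\varphi),\qquad A_i=\sum_{j=i+1}^da_j,\qquad\Lambda=\frac1{4\sin^2(\varphi/2)}=\frac{4d^2}{\pi^2}+O(d).$$

Telescoping gives $A_i=\sqrt\Lambda\cos((i+\frac12)\varphi)$ and $\sum_{i<j}A_i=\Lambda a_j$. An optimal array in (6) has positive entries, and the Cauchy–Schwarz inequality gives

$$\sum_ja_j^2\sum_{i<j}\frac1{w_{ij}}\ge\sum_iA_i^2=\Lambda\sum_ja_j^2.$$

So $\sum_{i<j}1/w_{ij}\ge\Lambda$ for some $j$, and (13) yields $K_d\ge\Lambda/2$.

Conversely, take $w_{ij}=a_j/A_i$. This array is admissible, increases in $i$, and has $\sum_{i<j}1/w_{ij}=\Lambda$. Since $a_j\ge2j/(2d+1)$, we have $1/w_{0j}=O(\Lambda/j)$. By (13), there is an absolute constant $c$ with

$$\frac1{\Psi(w_{0j},\dots,w_{j-1,j})}\le\frac\Lambda2\Big(1+\frac{c\ln(d+1)}j\Big).$$

Multiply column $j$ by the factor in parentheses. By homogeneity, the left side becomes at most $\Lambda/2$. We have $a_j/j\le\varphi$ and $A_i/(d-i)\ge A_0/d\ge1/2$, so each row now sums to at most $1+2c\varphi\ln(d+1)$. Divide the array by this number to restore admissibility.

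Appending the last argument $1$ increases $1/\Psi$ by at most one. Therefore $K_d\le\Lambda/2+O(d\log d)$, which completes the proof of Theorem 3.1. □

## 4. Distortion with a given number of confidence sets

The examples above are very wide, while a family of $k$ sets can have depth of order $k$. Theorem 3.1 therefore does not determine the dependence on $k$.

**Theorem 4.1** *As $k\to\infty$, the supremum of $\kappa(\mathcal D)$ over ambiguity sets (3) with at most $k$ confidence sets is $\Theta(\log^2k/\log\log k)$. Over those with upper bounds only, it is $\Theta(\log k)$, and it never exceeds $1+\ln k$.*

We use three lemmas. The first applies the second moment method for percolation on trees (Lyons [10]).

**Lemma 4.1** *Let $\mathcal T$ be a thinned tree with amount $M$ and limits $\bar u$. Suppose a flow of value $0<x\le M$ runs from its root to $n$ cells of $S$ and respects the limits. Then*
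$$M\Pr(\mathcal T\text{ meets }S)\ge\frac{x}{1+\ln n}.$$

PROOF. Let $x_C$ be the flow through $C$, so that $x_C\le M_C$. Summing over cells with $x_e>0$, put
$$Y=\sum_ex_e\frac M{M_e}\mathbf 1(e\in\mathcal T).$$
Then $\mathbb EY=x$. If $e\wedge e'$ denotes the lowest common ancestor,

$$\mathbb EY^2=M\sum_{e,e'}\frac{x_ex_{e'}}{M_{e\wedge e'}}\le M\sum_ex_e\sum_{e'}\frac{x_{e'}}{x_{e\wedge e'}}.$$

Let $C_0,\dots,C_h=e$ be the path from the root to $e$. The inner sum equals
$$1+\sum_{i<h}\Big(1-\frac{x_{C_{i+1}}}{x_{C_i}}\Big)\le1+\ln\frac x{x_e}.$$
Entropy on $n$ points is at most $\ln n$, so $\mathbb EY^2\le Mx(1+\ln n)$. Now use $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. □

The next lemma shows that logarithmically many nodes can be handled at once, with only a constant further loss.

**Lemma 4.2** *Let $H=1+\ln k$. In a tree network with at most $k$ nodes, let $V$ be a set of at most $H$ nodes. Let $r_V(S)$ be the maximum flow into $S$ along paths that contain a node of $V$. There is a coverage function with $r_V/(2H)\le\rho_V\le2r$.*

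PROOF. For $v\in V$, let $M^v$ be the maximum flow that can be delivered to $v$, including its own supply. Nodes with $M^v=0$ can be ignored. Take independent thinned trees $\mathcal T_v$ rooted at the nodes $v$, with amounts $M^v$. Use the limits $u_C$, except that the limit is zero at other nodes of $V$. These trees lie in disjoint regions of the network. Let $\theta_v=\Pr(\mathcal T_v\text{ meets }S)$, and define

$$\rho_V(S)=\int_0^\infty\Pr\big(\mathcal T_v\text{ meets }S\text{ for some }v\text{ with }M^v>\tau\big)\,d\tau.$$

This is a coverage function.

For the upper bound, represent supplies by arcs from a common source. Take a cut of capacity $r(S)$ separating that source from $S$. Every $v$ that it separates from the source has $M^v\le r(S)$. Together these nodes therefore contribute at most $r(S)$ to the integral.

Every other $v$ is separated from $S$. For such $v$, the quantity $M^v\theta_v$ is at most the capacity of the cut arcs in the region of $v$. The regions are disjoint, so these nodes also contribute at most $r(S)$.

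For the lower bound, take a flow attaining $r_V(S)$. Let $x^v\le M^v$ be the amount whose last node in $V$ is $v$. By Lemma 4.1, $\theta_v\ge\pi_v$, where $\pi_v=x^v/(HM^v)$. Since $\sum_v\pi_v\le1$, independence shows that the integrand is at least $\frac12\sum_{v:M^v>\tau}\pi_v$. Integrating gives $\rho_V(S)\ge\sum_vx^v/(2H)$. □

For the lower bounds we use a *ternary block* of height $\ell$. This is a complete ternary tree without supplies, with capacity $2^{i-\ell}$ at height $i$. Starting at its root, keep two uniformly chosen children of each kept node, independently. The resulting set $B$ of $2^\ell$ cells can absorb a unit flow from the root.

**Lemma 4.3** *Suppose a coverage function satisfies $\rho(Z)\le2^{i-\ell}$ for every node $Z$ of height $i<\ell$ in a ternary block, where $Z$ is identified with its set of cells. Then $\mathbb E\rho(B)\le19/\ell$.*

PROOF. Let $\theta_T(Z)$ be the probability that the selection started at $Z$ meets $T$. If $\theta_1,\theta_2,\theta_3$ are the values at the children of a node, the value at the node is
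$$\theta=\frac23\sum_a\theta_a-\frac13\sum_{a<b}\theta_a\theta_b.$$
Using $\theta^2\le\frac49(\sum_a\theta_a)^2$, we obtain

$$\theta+\frac{\theta^2}4\le\frac23\sum_a\Big(\theta_a+\frac{\theta_a^2}4-\frac{\theta_a^2}{12}\Big). \tag{14}$$

Averaging over the nodes of height $i$, define

$$E_i=2^{\ell-i}\sum_Tc_T\operatorname{av}_i\theta_T(Z),\qquad Q_i=2^{\ell-i}\sum_Tc_T\operatorname{av}_i\theta_T(Z)^2,\qquad F_i=E_i+\frac{Q_i}4.$$

We have $\theta_T(Z)=0$ unless $T$ meets $Z$. Hence the hypothesis and the Cauchy–Schwarz inequality give $E_i^2\le Q_i$ for $i<\ell$. Also $F_i\le5E_i/4$. By (14),
$$F_{i+1}\le F_i-Q_i/12\le F_i-F_i^2/19.$$
If $F_\ell>0$, then $1/F_{i+1}\ge1/F_i+1/19$ for each $i<\ell$. In every case, $\mathbb E\rho(B)=E_\ell\le F_\ell\le19/\ell$. □

PROOF OF THEOREM 4.1. First consider upper bounds only. Take the thinned tree at $\Omega$ with amount one and limits $u$, and let $\rho(S)$ be the probability that it meets $S$. As in Section 3.1, $\rho\le r$. Lemma 4.1 gives $r\le(1+\ln k)\rho$.

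For the matching bound, give the root of a ternary block unit supply. Then $r(B)=1$, so Lemma 4.3 gives $\kappa\ge\ell/19$ with fewer than $3^{\ell+1}$ sets.

Next we prove the two-sided upper bound. Let $k\ge3$ and $t=\lfloor H\rfloor\ge2$. From a tree with $n$ nodes, one can remove at most $t$ nodes so that each remaining component has at most $n/t$ nodes. To do so, repeatedly mark a lowest node whose remaining subtree has more than $n/t$ nodes, and detach that subtree. Then remove the marked nodes.

Apply this procedure in rounds to all current components. After $G=\lfloor\ln k/\ln t\rfloor+1$ rounds, no node remains. In each round, treat each component as a network with its own supplies, arcs and cells. Apply Lemma 4.2 to it, with $V$ the nodes about to be removed. Let $\rho$ be the sum of all resulting coverage functions.

The components in one round are disjoint, so their flows can be combined. Hence $\rho\le2Gr$. On the other hand, assign each path of a maximum flow to the first round that removes one of its nodes. The path lies in one component of that round and meets its set $V$. Hence $\rho\ge r/(2H)$, and
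$$\kappa(\mathcal D)\le4GH=O(\log^2k/\log\log k).$$

Finally, take the network of Section 3.2 with
$$d=\lfloor\ell/\ln\ell\rfloor,\qquad L=16\ell^2,\qquad \ell\ge3.$$
Make each node $Z$ of level zero the root of a ternary block of height $\ell$, and let $B(Z)$ be its random selection. The number of nodes is $O(L^{5d}3^\ell)=e^{O(\ell)}$.

Suppose $\rho\le r\le\kappa\rho$. Lemma 4.3 gives $\sum_Tc_Tz_0(T)\le19/\ell$. We also have $\beta_j\le z_{j-1}\le z_0$, and the types are disjoint. Averaging (9) over $j$ therefore gives

$$\frac1{2\kappa}\le\frac{19}{d\ell}+\frac5L\le\frac{20}{d\ell}.$$

So $\kappa\ge d\ell/40$. Choosing $\ell$ to be a sufficiently small constant multiple of $\ln k$ completes the proof. □

**Remark 4.1** The models constructed here may have exponentially many uncertainty sets. However, a coverage function on $N$ elements is within a factor $1+\epsilon$ of one with $\mathrm{poly}(N,1/\epsilon)$ terms (Badanidiyuru et al. [2]). Polynomially many uncertainty sets therefore attain all our upper bounds up to that factor.

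## 5. Extensions: Convex Costs and Laminar Matroids

The lower bounds above use indicator costs. We first show that convexity does not remove them.

**Corollary 5.1 (Convex costs)** *The lower bounds of Theorems 3.1 and 4.1 hold with compact convex confidence sets in $\mathbb R^2$, before remainders are added. They hold even if (4) is required only for nonnegative convex piecewise linear costs.*

PROOF. Let $\Omega$ be a closed disk. Assign to the other nodes of the example closed arcs shorter than a semicircle, with siblings disjoint and each arc inside that of its parent. Use the convex hulls of the arcs as confidence sets. The remainder cells carry no supply and do not change $r$ on the original cells.

For each original cell $e$, let $\lambda_e$ be the affine function that vanishes on its chord and has maximum one on $e$. Put $g_S=\max\{0,\max_{e\in S}\lambda_e\}$. By (5), $D(g_S)=r(S)$. For any RO model,

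$$R(g_S)=\sum_Tc_T\int_0^1\mathbf 1\big(\textstyle\sup_T\lambda_e>t\text{ for some }e\in S\big)\,dt.$$

This is a coverage function of $S$, so the earlier proofs apply. □

Our second extension concerns reductions of matroids. A *partition reduction* of a matroid is a collection of disjoint parts such that any choice of at most one element per part is independent. Following Abdolazimi et al. [1], a matroid has the *$\alpha$-partition property* if some random reduction retains, in expectation, a $1/\alpha$ fraction of the maximum independent weight for every nonnegative weight vector.

Laminar matroids are sometimes listed as having this property with constant $\alpha$ (e.g., Dughmi et al. [6]). As noted in [1], however, the reduction of Jaillet et al. [9] first observes a sample of the weights. Without information about the weights, no constant is possible.

**Corollary 5.2 (Laminar matroids)** *For reductions drawn independently of the weights, every laminar matroid of rank $n\ge1$ has the $(1+\ln n)$-partition property. For $n=2^\ell$, some laminar matroid of rank $n$ requires $\alpha\ge\ell/19$.*

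PROOF. For the lower bound, multiply the capacities of a ternary block by $2^\ell$. This defines a laminar matroid in which $B$ is always a basis. The expected number of parts meeting $S$ is a coverage function bounded by the rank of $S$. Apply Lemma 4.3 after dividing by $2^\ell$.

For the upper bound, include the singletons in the laminar family, with capacity at most one. Give the root $n$ colors. Each child $C$ independently receives a uniform subset of its parent's colors, of size $M_C=\min\{M_{\mathrm{parent}(C)},u_C\}$. The color classes of the elements form a partition reduction, and the nodes holding a fixed color form a thinned tree.

Apply Lemma 4.1 to the flow that sends one unit to each element of a maximal independent subset of $S$. It shows that $S$ has at least $\operatorname{rank}(S)/(1+\ln n)$ colors in expectation. Integrating over the level sets of the weights completes the proof. □

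## 6. Conclusion

We determined how well an uncoupled RO model, chosen independently of a nonnegative cost, can represent probability bounds on nested or disjoint sets. Lower bounds are represented exactly. Upper bounds cost a factor linear in the depth, and two-sided bounds a factor quadratic in the depth, with exact worst-case values in both cases. In terms of the number of sets, the loss is always polylogarithmic, and we found its order. These results concern what the model (1) can express. They do not imply that the DRSP is computationally hard, and the lower bounds do not apply to RO with joint constraints on the uncertain parameters.
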